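\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\usepackage{xspace}

\newcommand{\problem}{\textsc{FB+WF}\xspace}
\newcommand{\algname}{\textsc{OSMA-W}\xspace}
\newcommand{\E}{\mathbb{E}}
\newcommand{\kl}{\mathrm{KL}}
\newcommand{\indi}[1]{\mathbb{I}\{#1\}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark}{Remark}

\title{A Short Proof of the Minimax Rate of\\ $m$-Set Adversarial Bandits with Winner Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Cesa-Bianchi and Papini that $m$-set adversarial bandits have minimax regret $\widetilde\Theta(m\sqrt{KT})$ when the learner sees the sum of the rewards and the index of a winner. The main simplification is in the lower bound. Our hard instance is a fixed weight vector multiplied in each round by one random scalar. This makes the winner independent of the sum, and the information in each takes two lines to bound. We recover the upper bound for the same algorithm with the same constant, and the lower bound with a better constant and for a wider range of horizons.
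\end{abstract}

\section{INTRODUCTION}

In a combinatorial bandit \citep{cbl12} over $m$-sets, a learner picks $m$ out of $K$ base arms in each of $T$ rounds and earns the sum of their rewards. The difficulty of the problem depends on what it observes afterwards. For $K\ge 2m$ and large $T$, the minimax regret is $\widetilde\Theta(m^{3/2}\sqrt{KT})$ if it sees only the sum (full-bandit feedback), and $\Theta(\sqrt{mKT})$ if it sees every summand (semi-bandit feedback). In MNL bandits \citep{agrawal19}, the learner instead sees which of the offered items a customer chooses.

\citet{cbp26} combined these forms of feedback in a model called \problem (Full Bandit plus Winner Feedback). The learner observes the sum, together with the index of one played arm drawn with probability proportional to its reward. Their main result is that the minimax regret of \problem is $\widetilde\Theta(m\sqrt{KT})$.

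In this work we reprove both halves of that result (Table~\ref{tab:summary}). The only outside results we need are the Pythagorean inequality for relative entropy, the chain rule for the KL divergence, and Pinsker's inequality. The original proofs use all three as well.

\paragraph{Technical challenges.}
The hard half is the lower bound. Its core is to show that raising the mean reward of one played arm by about $\varepsilon$ changes the law of the feedback by only $\mathcal{O}(\varepsilon^2/m)$ in KL divergence. \citet{cbp26} give each arm its own Bernoulli reward and \emph{add} a shared uniform noise. The winner and the sum are then dependent, and their joint law is a mixture over $2^m$ Bernoulli outcomes. To control it, they pass from the KL divergence between mixtures to the total variation between components, condition on the other $m-1$ Bernoulli variables, split the range of the sum into three regions, and compare the conditional laws of the winner on the middle region.

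We \emph{multiply} by the shared noise instead. A common factor cancels from the choice probabilities, so the winner is independent of the sum. With a suitable density for this factor, the Bernoulli variables can be dropped too. The feedback then has an explicit product law, and none of the steps above is needed (Lemma~\ref{lem:kl}).

The upper bound requires no new idea. We shorten its proof by tracking the relative entropy directly, without convex duality, and by deducing the second-moment bound from unbiasedness.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
 & \textbf{\citet{cbp26}} & \textbf{This paper}\\ \hline
Upper bound for \algname & $2m\sqrt{2KT\log(K/m)}$ & the same (Thm.~\ref{th:upper})\\
Lower bound ($m\ge2$, $K\ge 2m$) & $m\sqrt{KT}/1728$ & $m\sqrt{KT}/672$ (Thm.~\ref{th:lower})\\
Horizons in the lower bound & $T>K/27$ & $T\ge K/49$\\
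Random variables per reward vector & $K+1$ & $1$
\end{tabular}
\caption{Regret bounds and hard instances for \problem.}
\label{tab:summary}
\end{table}

\section{RELATED WORKS}

The semi-bandit rate is due to \citet{abl14}, and the full-bandit rate to \citet{bck12} and \citet{ito19}. The \problem model, the algorithm \algname, its reward estimator and its tuning all come from \citet{cbp26}. Theirs is the only earlier proof of the \problem rate that we know of.

\citet{chk17} showed that noise shared by all arms hides information in a sum of rewards. Their noise is additive and Gaussian, and clipping it costs a logarithmic factor, which \citet{ito19} removed using correlated binary losses. More recently, \citet{bcc26} avoided clipping by combining a shared uniform variable with a bonus that vanishes at the ends of its range. These three works do not consider winner feedback.

For stochastic MNL bandits, \citet{cw18} use attraction parameters proportional to $1$ or $1+\varepsilon$, and show that changing one of them costs $\mathcal{O}(\varepsilon^2/m)$ in the KL divergence of the customer's choice. Our instance is their weight vector times a shared noise. The scale invariance of the choice model is well known, and \citet{cbp26} mention it in another context. Our contribution is to use it to separate the two parts of the feedback.

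The step from the divergence bound to the regret is standard: one hides a random set of good arms and compares with an instance that has one good arm fewer. It extends the argument of \citet{auer02} and appears in \citet{cw18}, \citet{ito19} and \citet{cbp26}. Like the last of these, we hide about $m/2$ good arms. Like \citet{bcc26}, we treat the removed arm as a random variable in both models.

Finally, our proof of the upper bound is the usual potential argument for exponential weights \citep{auer02}, which was extended to $m$-sets by \citet{uchiya10} and, using relative entropy projections, by \citet{kale10}.

\paragraph{Notation.}
We write $[K]=\{1,\dots,K\}$, and $\indi{\cdot}$ for an indicator. An $m$-set is a subset of $[K]$ with $m$ elements. For $x\in\mathbb{R}^K$ and $S\subseteq[K]$, let $x(S)=\sum_{i\in S}x(i)$. Let $\mathcal{X}$ be the convex hull of the incidence vectors of the $m$-sets. For $u\in[0,\infty)^K$ and $x\in(0,\infty)^K$, the relative entropy is
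\[
D(u,x)=\sum_{i=1}^K\Big(u(i)\log\frac{u(i)}{x(i)}-u(i)+x(i)\Big),
\]
with $0\log0=0$. The KL divergence between two random variables means the divergence between their laws. We use the following textbook facts; see \citet{bb97} or \citet[Chapter~11]{cbl06} for the first, and \citet[Chapter~14]{ls20} for the others.
\begin{itemize}
\item \emph{Pythagorean inequality.} For $y\in(0,\infty)^K$, the function $D(\cdot,y)$ has a unique minimizer $x^+$ on $\mathcal{X}$. Its entries are positive, and $D(a,x^+)\le D(a,y)$ for all $a\in\mathcal{X}$.
\item \emph{Chain rule.} If $Q,P$ are two laws of a finite random sequence, then $\kl(Q\|P)$ is the sum, over the terms of the sequence, of the $Q$-expected divergence between the two conditional laws of that term given the earlier ones.
\item \emph{Pinsker's inequality.} If $0\le N\le T$, then $\E_P[N]\le\E_Q[N]+T\sqrt{\kl(Q\|P)/2}$.
\end{itemize}

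\section{PROBLEM STATEMENT}

Let $1\le m<K$. Before play begins, an adversary fixes reward vectors $r_1,\dots,r_T\in[0,1]^K$. In round $t$ the learner draws an $m$-set $S_t$ from a distribution that depends on its past actions and observations. It earns $r_t(S_t)$ and observes $Y_t=(r_t(S_t),I_t)$, where the winner $I_t$ equals $i\in S_t$ with probability
\begin{equation}\label{eq:choice}
q_t(i\mid S_t)=\frac{r_t(i)}{r_t(S_t)}.
\end{equation}
If $r_t(S_t)=0$, the winner is uniform on $S_t$. The regret on the given reward sequence is
\[
R_T=\max_{|S|=m}\sum_{t=1}^T r_t(S)-\E\Big[\sum_{t=1}^T r_t(S_t)\Big],
\]
where the expectation is over the draws of the sets and of the winners.

\section{REGRET IN THE \problem MODEL}

We recall the algorithm and then prove the two bounds, which correspond to Theorems~1 and~2 of \citet{cbp26}.

\subsection{Algorithm}

\algname takes a learning rate $\eta>0$ and an exploration rate $\gamma\in(0,1)$. We write its entropic mirror step in multiplicative form. It starts from $x_1=(m/K,\dots,m/K)\in\mathcal{X}$ and does the following in round $t$.
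\begin{enumerate}
\item With probability $1-\gamma$, draw $S_t$ from a distribution on $m$-sets with mean incidence vector $x_t$. Otherwise, draw $S_t$ uniformly. Arm $i$ is thus played with probability
\[
\pi_t(i)=(1-\gamma)x_t(i)+\gamma m/K.
\]
\item Observe $Y_t$ and set $\widehat r_t(i)=\indi{I_t=i}\,r_t(S_t)/\pi_t(i)$ for all $i\in[K]$.
\item Set $y_t(i)=x_t(i)e^{\eta\widehat r_t(i)}$ for all $i\in[K]$, and $x_{t+1}=\arg\min_{x\in\mathcal{X}}D(x,y_t)$.
\end{enumerate}

\subsection{Regret Upper Bound}

\begin{theorem}\label{th:upper}
Put $\eta^\star=\sqrt{\log(K/m)/(2KT)}$, and run \algname with $\eta=\min\{\eta^\star,(3-e)/K\}$ and $\gamma=\eta K$. On every reward sequence,
\[
R_T\le 2m\sqrt{2KT\log\frac Km}.
\]
\end{theorem}

\begin{proof}
The claimed bound equals $4\eta^\star mKT$. If $\eta^\star>(3-e)/K$, it exceeds the trivial bound $mT$, because $3-e>1/4$. So assume $\eta=\eta^\star$.

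By \eqref{eq:choice}, given the past and $S_t$, the variable $\indi{I_t=i}\,r_t(S_t)$ has mean $\indi{i\in S_t}\,r_t(i)$; both vanish if $r_t(S_t)=0$. Hence $\widehat r_t$ has mean $r_t$ given the past. Also $0\le\pi_t(i)\widehat r_t(i)\le m$, and keeping one summand of $\pi_t(i)$ at a time gives
\[
\eta\,\widehat r_t(i)\le 1,\qquad x_t(i)\widehat r_t(i)\le\frac{m}{1-\gamma}.
\]
Let $a$ be the incidence vector of a best $m$-set. The Pythagorean inequality, these two bounds, and $e^z-1\le z+z^2$ for $z\in[0,1]$ yield
\begin{align*}
D(a,x_{t+1})-D(a,x_t)\le D(a,y_t)-D(a,x_t)
&=-\eta\langle a,\widehat r_t\rangle+\sum_{i=1}^K x_t(i)\big(e^{\eta\widehat r_t(i)}-1\big)\\
&\le-\eta\langle a-x_t,\widehat r_t\rangle+\frac{\eta^2m}{1-\gamma}\sum_{i=1}^K\widehat r_t(i).
\end{align*}
Sum over $t$ and take expectations. Since $D\ge0$ and $D(a,x_1)=m\log(K/m)$,
\[
\E\Big[\sum_{t=1}^T\langle a-x_t,r_t\rangle\Big]\le\frac m\eta\log\frac Km+\frac{\eta mKT}{1-\gamma}.
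\]
Given the past, the expected regret in round $t$ is $\langle a-\pi_t,r_t\rangle\le(1-\gamma)\langle a-x_t,r_t\rangle+\gamma m$. Therefore $R_T\le\frac m\eta\log\frac Km+2\eta mKT=4\eta^\star mKT$.
\end{proof}

\subsection{Regret Lower Bound}

Fix $\varepsilon\in(0,1]$. The instance with set of good arms $G\subseteq[K]$ has rewards
\begin{equation}\label{eq:instance}
r_t(i)=\tfrac12\,U_t\,w_G(i),\qquad w_G(i)=1+\varepsilon\,\indi{i\in G},
\end{equation}
where $U_1,\dots,U_T$ are independent copies of a variable $U$ with density $3(1-u)^2$ on $(0,1)$. All rewards lie in $(0,1)$, and direct integration gives
\begin{equation}\label{eq:moments}
\E[U]=\frac14,\qquad\E\Big[\frac1{1-U}\Big]=\frac32,\qquad\E\Big[\frac1{(1-U)^2}\Big]=3.
\end{equation}
Let $\nu_{G,S}$ be the law of the feedback from one round in which $S$ is played against this instance.

\begin{lemma}\label{lem:kl}
Let $m\ge2$. For every $m$-set $S$, every $H\subset[K]$ and every arm $j\notin H$,
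\[
\kl\big(\nu_{H,S}\,\|\,\nu_{H\cup\{j\},S}\big)\le\frac{2\varepsilon^2}{m}\,\indi{j\in S}.
\]
\end{lemma}

\begin{proof}
If $j\notin S$ the two laws coincide, so let $j\in S$. Put $W=w_H(S)\ge m$ and $\delta=\varepsilon/W$. Making $j$ good raises its weight from $1$ to $1+\varepsilon$, and the weight of $S$ from $W$ to $(1+\delta)W$. The factor $U_t$ cancels in \eqref{eq:choice}, so under both laws the winner is independent of the sum, and their divergences add. We bound each using $z-z^2/2\le\log(1+z)\le z$, valid for all $z\ge0$.

\emph{The winner.} The likelihood ratio is $(1+\delta)/(1+\varepsilon)$ at $j$ and $1+\delta$ at the other arms of $S$. Under the first law, $j$ wins with probability $1/W$. So the divergence is
\[
\log(1+\delta)-\frac{\log(1+\varepsilon)}{W}\le\frac{\varepsilon}{W}-\frac{\varepsilon-\varepsilon^2/2}{W}=\frac{\varepsilon^2}{2W}.
\]

\emph{The sum.} After division by $W/2$, the sum is $U$ under the first law and $(1+\delta)U$ under the second. The latter has density $3(1+\delta-u)^2/(1+\delta)^3$ on $(0,1+\delta)$. By \eqref{eq:moments},
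\begin{equation}\label{eq:scale}
\begin{aligned}
\kl\big(U\,\|\,(1+\delta)U\big)
&=3\log(1+\delta)-2\,\E\Big[\log\Big(1+\frac{\delta}{1-U}\Big)\Big]\\
&\le3\delta-\E\Big[\frac{2\delta}{1-U}-\frac{\delta^2}{(1-U)^2}\Big]=3\delta^2.
\end{aligned}
\end{equation}
Since $W\ge m\ge2$, the total is at most $\varepsilon^2/(2m)+3\varepsilon^2/m^2\le2\varepsilon^2/m$.
\end{proof}

\begin{theorem}\label{th:lower}
Suppose $m\ge2$, $K\ge2m$ and $T\ge K/49$. Every learner for \problem, deterministic or randomized, has a reward sequence on which
\[
R_T\ge\frac{m\sqrt{KT}}{672}.
\]
\end{theorem}

\begin{proof}
Let $\varepsilon=\frac17\sqrt{K/T}\le1$ and $n=\lceil m/2\rceil$.

\smallskip\noindent\textbf{Step 1 (two models).}
Draw a uniformly random set $G\subset[K]$ of size $n$ and a uniformly random $J\in G$, and let $H=G\setminus\{J\}$. In model $P$ the learner faces instance \eqref{eq:instance} with good arms $G$. In model $Q$ it faces the instance with good arms $H$. We regard $P$ and $Q$ as laws of $(H,J,S_1,Y_1,\dots,S_T,Y_T)$, and let $N=\sum_{t=1}^T\indi{J\in S_t}$.

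\smallskip\noindent\textbf{Step 2 (arm $J$ is often missed).}
Under $Q$ the interaction depends on $(H,J)$ only through $H$. So, given $H$ and the played sets, $J$ is uniform on the $K-n+1\ge3K/4$ arms outside $H$. Hence
\begin{equation}\label{eq:null}
\E_Q[N]\le\frac{4mT}{3K}\le\frac{2T}{3}.
\end{equation}
The law of $(H,J)$, and the law of each $S_t$ given the past, are the same in both models. By the chain rule, Lemma~\ref{lem:kl} and \eqref{eq:null},
\begin{equation}\label{eq:total}
\kl(Q\|P)=\sum_{t=1}^T\E_Q\big[\kl(\nu_{H,S_t}\|\nu_{G,S_t})\big]
\le\frac{2\varepsilon^2}{m}\,\E_Q[N]\le\frac{8\varepsilon^2T}{3K}=\frac8{147}<\frac1{18}.
\end{equation}
Pinsker's inequality now gives $\E_P[N]\le2T/3+T/6=5T/6$.

\smallskip\noindent\textbf{Step 3 (regret).}
Under $P$ the interaction depends on $(H,J)$ only through $G$. So, given $G$ and the played sets, $J$ is uniform on $G$, and $\E_P\big[\sum_t|S_t\cap G|\big]=n\,\E_P[N]$. Given $G$, an $m$-set $S$ has mean reward $(m+\varepsilon|S\cap G|)/8$, and $U_t$ is independent of $(G,S_t)$. Comparing the learner with an $m$-set that contains $G$, we find that the average of $R_T$ over the random reward sequence is at least
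\[
\frac\varepsilon8\big(nT-n\,\E_P[N]\big)\ge\frac{\varepsilon nT}{48}\ge\frac{\varepsilon mT}{96}=\frac{m\sqrt{KT}}{672}.
\]
Some fixed reward sequence has regret at least this average.
\end{proof}

\begin{remark}
Rescaling $U$ moves the right end of its support, which is why we take a density that vanishes there. For uniform $U$, the divergence in \eqref{eq:scale} would be $\log(1+\delta)$, which is of first order in $\delta$. The order of the two laws also matters: the first has the smaller support, so the divergence is finite. This is the order used in \eqref{eq:total}.
\end{remark}

\section{REGRET IN RELATED MODELS}

The same instance gives two other known lower bounds with no further computation of divergences. The first has the rate proved by \citet{ito19}. The second concerns the feedback of \citet{alatur20}; it was proved by \citet[Theorem~4]{cbp26}, with the better constant $1/576$, for $T>K/3$.

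\begin{theorem}\label{th:other}
Suppose $m\ge2$ and $K\ge2m$. In each of the following variants, every learner has a reward sequence on which the stated bound holds.
\begin{enumerate}
\item[(a)] If the learner observes only $r_t(S_t)$, and $T\ge mK/81$, then $R_T\ge m^{3/2}\sqrt{KT}/864$.
\item[(b)] If the learner observes only the index and the reward of a uniformly random arm of $S_t$, and $T\ge K/81$, then $R_T\ge m\sqrt{KT}/864$.
\end{enumerate}
\end{theorem}

\begin{proof}
The proof of Theorem~\ref{th:lower} uses the form of the feedback only in \eqref{eq:total}. It gives $R_T\ge\varepsilon mT/96$ for any $\varepsilon\in(0,1]$ such that $\kl(Q\|P)\le1/18$. As before, only rounds with $J\in S_t$ contribute to the divergence.

In case (a), each such round contributes at most $3\varepsilon^2/m^2$, by \eqref{eq:scale} with $\delta\le\varepsilon/m$. Take $\varepsilon=\frac19\sqrt{mK/T}$.

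In case (b), the observed index has the same law in both models, and the law of the observed reward differs only when this index is $J$. Each such round therefore contributes at most $3\varepsilon^2/m$, by \eqref{eq:scale} with $\delta=\varepsilon$. Take $\varepsilon=\frac19\sqrt{K/T}$.

In both cases, \eqref{eq:null} gives $\kl(Q\|P)\le4/81<1/18$.
\end{proof}

\section{CONCLUSION}

The $\Omega(m\sqrt{KT})$ lower bound for \problem already holds when all reward vectors are multiples of one vector. In particular, the choice probabilities can stay fixed over time, and every good arm can have a higher reward than every other kind of arm in every round. On such instances the winner and the sum can be analyzed separately. As in the original work, a factor of order $\sqrt{\log(K/m)}$ remains between the two bounds.

\begin{thebibliography}{99}

\bibitem[Agrawal et~al.(2019)]{agrawal19}
Agrawal, S., Avadhanula, V., Goyal, V., and Zeevi, A. (2019).
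MNL-bandit: A dynamic learning approach to assortment selection.
\emph{Operations Research}, 67(5):1453--1485.

\bibitem[Alatur et~al.(2020)]{alatur20}
Alatur, P., Levy, K.~Y., and Krause, A. (2020).
Multi-player bandits: The adversarial case.
\emph{Journal of Machine Learning Research}, 21.

\bibitem[Audibert et~al.(2014)]{abl14}
Audibert, J.-Y., Bubeck, S., and Lugosi, G. (2014).
Regret in online combinatorial optimization.
\emph{Mathematics of Operations Research}, 39(1):31--45.

\bibitem[Auer et~al.(2002)]{auer02}
Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R.~E. (2002).
The nonstochastic multiarmed bandit problem.
\emph{SIAM Journal on Computing}, 32(1):48--77.

\bibitem[Bacchiocchi et~al.(2026)]{bcc26}
Bacchiocchi, F., Cesari, T., and Colomboni, R. (2026).
An efficient minimax-optimal algorithm for adversarial $m$-set bandits.
arXiv:2608.12231.

\bibitem[Bauschke and Borwein(1997)]{bb97}
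Bauschke, H.~H. and Borwein, J.~M. (1997).
Legendre functions and the method of random Bregman projections.
\emph{Journal of Convex Analysis}, 4(1):27--67.

\bibitem[Bubeck et~al.(2012)]{bck12}
Bubeck, S., Cesa-Bianchi, N., and Kakade, S.~M. (2012).
Towards minimax policies for online linear optimization with bandit feedback.
In \emph{Conference on Learning Theory}.

\bibitem[Cesa-Bianchi and Lugosi(2006)]{cbl06}
Cesa-Bianchi, N. and Lugosi, G. (2006).
\emph{Prediction, Learning, and Games}.
Cambridge University Press.

\bibitem[Cesa-Bianchi and Lugosi(2012)]{cbl12}
Cesa-Bianchi, N. and Lugosi, G. (2012).
Combinatorial bandits.
\emph{Journal of Computer and System Sciences}, 78(5):1404--1422.

\bibitem[Cesa-Bianchi and Papini(2026)]{cbp26}
Cesa-Bianchi, N. and Papini, M. (2026).
$m$-set adversarial bandits with winner feedback.
arXiv:2610.10128.

\bibitem[Chen and Wang(2018)]{cw18}
Chen, X. and Wang, Y. (2018).
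A note on a tight lower bound for capacitated MNL-bandit assortment selection models.
\emph{Operations Research Letters}, 46(5):534--537. arXiv:1709.06109.

\bibitem[Cohen et~al.(2017)]{chk17}
Cohen, A., Hazan, T., and Koren, T. (2017).
Tight bounds for bandit combinatorial optimization.
In \emph{Conference on Learning Theory}. arXiv:1702.07539.

\bibitem[Ito et~al.(2019)]{ito19}
Ito, S., Hatano, D., Sumita, H., Takemura, K., Fukunaga, T., Kakimura, N., and Kawarabayashi, K. (2019).
Improved regret bounds for bandit combinatorial optimization.
In \emph{Advances in Neural Information Processing Systems 32}.

\bibitem[Kale et~al.(2010)]{kale10}
Kale, S., Reyzin, L., and Schapire, R.~E. (2010).
Non-stochastic bandit slate problems.
In \emph{Advances in Neural Information Processing Systems 23}, pages 1054--1062.

\bibitem[Lattimore and Szepesv\'ari(2020)]{ls20}
Lattimore, T. and Szepesv\'ari, C. (2020).
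\emph{Bandit Algorithms}.
Cambridge University Press.

\bibitem[Uchiya et~al.(2010)]{uchiya10}
Uchiya, T., Nakamura, A., and Kudo, M. (2010).
Algorithms for adversarial bandit problems with multiple plays.
In \emph{Algorithmic Learning Theory}, LNCS 6331, pages 375--389.

\end{thebibliography}

\end{document}
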